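# The Maximum Condition at Irregular Points of Mixed Constraints: A Dimension Threshold for Totally Normal Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** When mixed constraints are regular only along the minimizer, the known maximum condition is stated over the closure of the regular points of the feasible control set. This article asks when the remaining points can be put back. The minimizer is assumed to be regular and totally normal, that is, the linearized system can move the endpoint constraints and the state at almost any intermediate time independently. First, we bound the excess of the Hamiltonian at a feasible control value, weighted by an explicit dwell time, by one half of the second variation. The constant is sharp. Second, we settle the question for generic constraints. Let there be $n$ states, $m$ controls, $q_1$ mixed inequalities and $q_2\le m$ mixed equalities. If $q_2=0$ or $\min\{q_1,n-1\}\le m-q_2+1$, then, for a residual set of smooth mixed constraints and arbitrary remaining $C^2$ data, every totally normal minimizer satisfies the maximum condition over the whole feasible set. In all other dimensions, this fails for a nonempty open set of constraints.

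**Keywords:** optimal control; maximum principle; mixed constraints; second variation; generic properties

## 1. Introduction

This article studies the maximum condition at control values where the mixed constraints lose regularity. Arutyunov, Karamzin and Pereira [1], continuing [2,3], derived first- and second-order conditions assuming regularity only near the optimal process. In their maximum condition, the feasible set $U(x,t)$ is replaced by the closure $\Theta(x,t)$ of its regular points. For a normal process the multipliers are unique, so the Hamiltonian has a definite value at each discarded point. What does optimality say about this value?

The difficulty is that a discarded value may disappear, together with all nearby feasible values, under an arbitrarily small change of the state. An ordinary needle variation is then impossible. We first displace the trajectory by an amount of order $\tau$ in a critical direction, which costs one half of the second variation times $\tau^2$. On the displaced trajectory, a needle of length $\theta\tau^2$ may be feasible. For regular minimizers that are totally normal (Definition 2), comparing the two effects gives a new necessary condition (Theorem 1). If $\theta$ can be arbitrarily large, the maximum condition follows (Theorem 2).

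The main result, Theorem 3, determines exactly the dimensions in which generic constraints force the full maximum condition on all such minimizers. They do so for inequalities alone, for equalities alone, and whenever there are at most $m+1$ constraints. A stable failure occurs with three states, one control, one equality and two inequalities. Only the mixed constraints are taken generic. The dynamics and the cost may be adapted to them, so irregular values can be present at all times.

The maximum conditions in [4–8] concern controls or velocities that survive small changes of the state. They rest on covering, bounded slope, pseudo-Lipschitz or lower semicontinuity assumptions. The Dubovitskii–Milyutin theory and later work on nonregular constraints [9–12] allow the minimizer itself to be irregular, at the price of a larger class of multipliers. Here the ordinary multipliers are kept. Second-order conditions involving distant control values appear in [13,14], but we have not found Theorem 1 or the classification in Theorem 3 in the literature. Our proofs borrow Avakov's idea of 2-regularity [15], the maximal rank argument of Flanders [16], and transversality [17]. The generic approach to optimality conditions is familiar from nonlinear programming [18].

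Section 2 states the problem. Section 3 introduces total normality and the dwell time. The second-order condition is proved in Section 4, and the classification in Section 5. Section 6 summarizes the results.

## 2. Problem Formulation

We study the problem

$$
\begin{cases}
\text{Minimize} & \Phi(x,u)=\varphi(p)+\int_0^1 f_0(x,u,t)\,dt\\
\text{subject to} & \dot x=f(x,u,t),\quad u(t)\in U(x(t),t)\ \text{ for a.a. } t\in[0,1],\\
& e_1(p)\le 0,\quad e_2(p)=0,
\end{cases}\tag{1}
$$

where $p=(x(0),x(1))$ and

$$U(x,t)=\{u\in\mathbb R^m:\ r_1(x,u,t)\le0,\ r_2(x,u,t)=0\}.$$

The trajectory is absolutely continuous with values in $\mathbb R^n$, and the control is measurable and essentially bounded. Optimality means global minimality. The problem in [1] is the case $f_0=0$.

**Hypothesis (H).** *All the data are of class $C^2$.*

The mapping $r_i$ has $q_i$ components. Put $q=q_1+q_2$, $r=(r_1,r_2)$, $w=(x,u)$, and let $e=(e_1,e_2)$ have $k$ components. Components of $r$, $e$ and the multipliers carry upper indices, while coordinates of $x$ and $u$ carry lower ones.

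Fix a feasible process $(\bar x,\bar u)$. Inactive endpoint constraints play no role below, so we assume $e(\bar p)=0$. The argument $(t)$ means evaluation along this process. For $\varepsilon\ge0$, let $J_\varepsilon(t)=\{j:r^j(t)\ge-\varepsilon\}$, and put $J(t)=J_0(t)$.

**Definition 1** ([1]). *The process is regular if, for each $t$ and each essential value $u$ of $\bar u$ at $t$, the $u$-gradients of the constraints active at $(\bar x(t),u,t)$ are linearly independent.*

Here $u$ is an essential value at $t$ if every neighborhood of $(t,u)$ contains $(s,\bar u(s))$ for a set of $s$ of positive measure. Regularity forces $q_2\le m$, which is assumed throughout.

Let $G_\varepsilon(t)$ be the matrix with rows $(r^j)'_u(t)$, $j\in J_\varepsilon(t)$. By Proposition 1 in [1], for a regular process the right inverses $G_\varepsilon^+=G_\varepsilon^*(G_\varepsilon G_\varepsilon^*)^{-1}$ exist and are uniformly bounded for a.a. $t$ and all small $\varepsilon\ge0$.

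Set

$$\mathcal H=\langle\psi,f\rangle-\lambda^0f_0,\qquad \bar{\mathcal H}=\mathcal H-\langle\nu,r\rangle,\qquad \mathcal L=\lambda^0\varphi+\langle\lambda,e\rangle .$$

We use the following known result (Theorem 3.5 in [3], see also [1]; the integral cost is handled by one extra state variable). For a regular optimal process there exist $(\lambda^0,\lambda)\ne0$ with $\lambda^0\ge0$, a Lipschitz function $\psi$ and a bounded measurable function $\nu$ such that

$$\dot\psi=-\bar{\mathcal H}'_x(t),\qquad \bar{\mathcal H}'_u(t)=0\quad\text{a.e.},\qquad (\psi(0),-\psi(1))=\mathcal L'(\bar p).\tag{2}$$

The multipliers of the inequalities are nonnegative and vanish where these are inactive. Moreover, for a.a. $t$ the *excess*

$$\mathcal E(v,t)=\mathcal H(\bar x(t),v,\psi(t),t)-\mathcal H(\bar x(t),\bar u(t),\psi(t),t)$$

is nonpositive on $\Theta(\bar x(t),t)$. This set is the closure of the set of *regular points* of $U(\bar x(t),t)$, those satisfying the Mangasarian–Fromovitz condition in $u$.

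Our subject is the *full maximum condition*: for a.a. $t$,

$$\mathcal E(v,t)\le0\qquad\forall\, v\in U(\bar x(t),t).\tag{3}$$

## 3. Total Normality and Dwell Time

An element $h=(\delta x(0),\delta u)$ of $\mathcal X=\mathbb R^n\times L_2([0,1];\mathbb R^m)$ determines a solution of

$$\dot{\delta x}=f'_x(t)\delta x+f'_u(t)\delta u.\tag{4}$$

Write $\delta w=(\delta x,\delta u)$ and $\delta p=(\delta x(0),\delta x(1))$. Let $\mathcal N_r$ be the subspace on which $(r^j)'_w(t)\delta w(t)=0$ for a.a. $t$ and all $j\in J(t)$. Let $\mathcal N=\{h\in\mathcal N_r:e'(\bar p)\delta p=0\}$. Normality in [1] means that $h\mapsto e'(\bar p)\delta p$ maps $\mathcal N_r$ onto $\mathbb R^k$.

**Definition 2.** *A regular process is normal at $\sigma\in(0,1)$ if the operator*

$$\mathcal B_\sigma h=\big(e'(\bar p)\delta p,\ \delta x(\sigma)\big)$$

*maps $\mathcal N_r$ onto $\mathbb R^{k+n}$. It is totally normal if it is normal at almost every $\sigma$.*

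Without endpoint constraints, every regular process is totally normal. The same holds if $e'(\bar p)$ has rank $k$ and system (4), subject to the equations defining $\mathcal N_r$, is controllable on every subinterval.

By (2), for $h\in\mathcal N_r$,

$$\mathcal L'(\bar p)\delta p+\lambda^0\int_0^1(f_0)'_w(t)\delta w\,dt=0 .$$

Hence normality gives $\lambda^0>0$. We set $\lambda^0=1$. The identity then determines $\lambda$, and (2) determines $\psi$ and $\nu$. The second variation is

$$\Omega[h]^2=\mathcal L''(\bar p)[\delta p]^2-\int_0^1\bar{\mathcal H}''_{ww}(t)[\delta w]^2dt .$$

The *critical cone* $\mathcal K\supseteq\mathcal N$ consists of those $h$ for which the numbers $(e^j)'(\bar p)\delta p$ and, for a.a. $t$, the numbers $(r^j)'_w(t)\delta w(t)$, $j\in J(t)$, are nonpositive. They must vanish for equality constraints and for constraints with nonzero multiplier. The last requirement is not part of the definition of the cone in [1].

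Now take a point $z=(x_*,v,\sigma)$ that is *feasible*, meaning $v\in U(x_*,\sigma)$. Write $g=r_2$ and evaluate all derivatives at $z$. Let $I$ be the set of inequalities active at $z$, and put

$$Z=\ker g'_u,\qquad Y=(\operatorname{im}g'_u)^\perp,\qquad c=\dim Y,\qquad W=\{\omega\in Z:(r^j)'_u\omega\le0,\ j\in I\}.$$

Thus $\dim Z=c+m-q_2$. Let $P$ be the orthogonal projection onto $Y$. For $\xi\in\mathbb R^n$, define

$$\Pi(\xi)=\{\omega\in\mathbb R^m:\ g'_w(\xi,\omega)=0,\ \ (r^j)'_w(\xi,\omega)<0\text{ for } j\in I\},$$

$$\Gamma_\xi(\omega)=\tfrac12Pg''_{ww}[(\xi,\omega)]^2,\qquad \mathcal R(\xi)=\{\Gamma_\xi(\omega):\ \omega\in\Pi(\xi),\ \Gamma_\xi'(\omega)Z=Y\}.$$

The condition $\Gamma_\xi'(\omega)Z=Y$ is a version of 2-regularity [15]. It makes $\mathcal R(\xi)$ open in $Y$.

**Definition 3.** *The dwell time $\theta_z(\xi)\in[0,\infty]$ is the supremum of the numbers $\theta\ge0$ for which there is $\eta\in\mathbb R^n$ such that*

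$$-P\big(g'_x(\eta+sf(z))+g'_ts\big)\in\mathcal R(\xi)\qquad\forall\, s\in[0,\theta].\tag{5}$$

*If there are no such numbers, $\theta_z(\xi)=0$.*

At a regular point, $Y=\{0\}$ and $\Pi(0)\neq\emptyset$, so $\theta_z(0)=\infty$.

## 4. Second-Order Condition

**Theorem 1.** *Let $(\bar x,\bar u)$ be a regular optimal process, and let $\sigma\in(0,1)$ be a Lebesgue point of $\bar u$ at which the process is normal. Let $v\in U(\bar x(\sigma),\sigma)$ and $z=(\bar x(\sigma),v,\sigma)$. Then*

$$\theta_z(\delta x(\sigma))\cdot\max\{\mathcal E(v,\sigma),0\}\le\tfrac12\,\Omega[h]^2\qquad\forall\, h\in\mathcal K,\tag{6}$$

*where $\infty\cdot0=0$.*

Inequality (6) contains the nonnegativity of $\Omega$ on $\mathcal K$. For $h=0$ it gives the maximum condition over $\Theta$. We first construct the needle.

**Lemma 1.** *Let $z=(x_*,v,\sigma)$ be feasible and let (5) hold. For all small $\tau>0$, there is a pair $(x_\tau,u_\tau)$ on $T_\tau=[\sigma,\sigma+\theta\tau^2]$ satisfying the differential equation and the mixed constraints, with*

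$$x_\tau(\sigma)=x_*+\tau\xi+\tau^2\eta,\qquad \sup|u_\tau-v|=O(\tau).$$

**Proof.** For $\omega$ in the affine space $\{g'_w(\xi,\omega)=0\}$, set

$$F_\tau(y,s,\omega,\mu)=\tau^{-2}g(x_*+\tau\xi+\tau^2y,\ v+\tau\omega+\tau^2\mu,\ \sigma+\tau^2s).$$

As $\tau\to0$, these mappings converge in $C^1$ on bounded sets to

$$F_0=g'_xy+g'_ts+g'_u\mu+\tfrac12g''_{ww}[(\xi,\omega)]^2 .$$

Fix $s_0\in[0,\theta]$. By (5), $F_0$ has a zero $(\eta+s_0f(z),s_0,\omega_0,\mu_0)$, with $\omega_0\in\Pi(\xi)$, at which its derivative in $(\omega,\mu)$ is onto. The implicit function theorem gives a neighborhood $O$ of $(\eta+s_0f(z),s_0)$, independent of small $\tau$, on which $F_\tau=0$ has a continuous solution $(\omega,\mu)(y,s)$. This solution takes values in a fixed compact subset of $\Pi(\xi)\times\mathbb R^m$.

For the control $v+\tau\omega+\tau^2\mu$ and $j\in I$, we have $r^j=\tau(r^j)'_w(\xi,\omega)+O(\tau^2)<0$. The other inequalities remain inactive. We thus have a feasible continuous feedback on $O$.

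Divide $[0,\theta]$ into finitely many intervals so that the graph of $\eta+sf(z)$ over each lies in one such neighborhood. On these intervals, solve successively $dy/ds=f$, $y(0)=\eta$, using the corresponding feedbacks. The right-hand side is $f(z)+O(\tau)$. Hence a solution exists by Peano's theorem and stays within $O(\tau)$ of $\eta+sf(z)$. Put $x_\tau(\sigma+\tau^2s)=x_*+\tau\xi+\tau^2y(s)$. $\square$

**Proof of Theorem 1.** Put $\xi=\delta x(\sigma)$. Take either $(\theta,\eta)$ satisfying (5), or $\theta=0$, $\eta=0$, in which case no needle is inserted. It suffices to prove that $\theta\mathcal E(v,\sigma)\le\frac12\Omega[h]^2$.

STAGE 1. We first reduce to bounded variations that respect the almost active constraints. Let $\rho^j(t)=(r^j)'_w(t)\delta w(t)$ for $j\in J(t)$, and $\rho^j(t)=0$ otherwise. Let $1_\varepsilon$ be the indicator of $\{|\delta u|\le1/\varepsilon\}$. Define $h_\varepsilon=(\delta x(0),\delta u_\varepsilon)$ by solving (4) with the feedback

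$$\delta u_\varepsilon=1_\varepsilon\delta u+G_\varepsilon^+\big[1_\varepsilon\rho-r'_x\delta x_\varepsilon-1_\varepsilon r'_u\delta u\big]_{J_\varepsilon(t)},$$

where the subscript selects components. Then $\delta u_\varepsilon$ is bounded and $(r^j)'_w\delta w_\varepsilon=1_\varepsilon\rho^j$ for $j\in J_\varepsilon(t)$.

If $\delta x_\varepsilon$ is replaced by $\delta x$, the right-hand side equals $\delta u$ wherever $1_\varepsilon=1$ and $J_\varepsilon(t)=J(t)$, and it is bounded by a constant times $|\delta w|$. Dominated convergence and Gronwall's inequality give $h_\varepsilon\to h$ in $\mathcal X$.

Choose $h^1,\dots,h^{k+n}\in\mathcal N_r$ whose images under $\mathcal B_\sigma$ form the standard basis, and apply the same construction to them. For small $\varepsilon$, the vectors $\mathcal B_\sigma h^i_\varepsilon$ still form a basis. Adding to $h_\varepsilon$ a combination of the $h_\varepsilon^i$, with coefficients tending to zero, restores the value $\mathcal B_\sigma h$.

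Since $\Omega$ is continuous, we may therefore assume the following for some fixed small $\varepsilon>0$. The controls $\delta u$ and $\delta u^i$ are bounded, the vectors $\mathcal B_\sigma h^i$ form the standard basis, and, for $j\in J_\varepsilon(t)$,

$$(r^j)'_w\delta w^i=0,\qquad (r^j)'_w\delta w\le0,\ \text{ with equality if } j>q_1\text{ or }\nu^j(t)\ne0.\tag{7}$$

STAGE 2. We construct feasible comparison processes. For $\beta\in\mathbb R^{k+n}$ with $|\beta|\le\tau$, put $(\hat x,\hat u)=\tau\delta w+\sum_i\beta_i\delta w^i$. For $x$ near $\bar x(t)$, consider the equations

$$r^j\big(x,\ \bar u(t)+\hat u(t)+G_\varepsilon^+(t)\mu,\ t\big)=r^j(t)+\tau(r^j)'_w(t)\delta w(t),\qquad j\in J_\varepsilon(t).$$

Their derivative in $\mu$ at the reference point is the identity. By the contraction principle, applied uniformly in $t$, they have a small solution that is measurable in $t$, uniformly Lipschitz in $(x,\beta)$, and satisfies

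$$|\mu|\le C\big(|x-\bar x(t)-\hat x(t)|+\tau^2\big).$$

Let $u(x,t)=\bar u+\hat u+G_\varepsilon^+\mu$. The constraints outside $J_\varepsilon(t)$ remain inactive. Thus (7) gives $u(x,t)\in U(x,t)$ and $\langle\nu(t),r(x,u(x,t),t)\rangle=0$.

Starting from $x(0)=\bar x(0)+\hat x(0)$, solve

$$\dot x=f(x,u(x,t),t)\ \text{ outside }T_\tau,\qquad \dot x=\dot x_\tau(t)\ \text{ on }T_\tau .$$

The function $y=x-\bar x-\hat x$ satisfies $|\dot y|\le C(|y|+\tau^2)$ outside $T_\tau$ and $|\dot y|\le C$ on $T_\tau$. So the solution exists on $[0,1]$, and $y=O(\tau^2)$ uniformly in $\beta$. Consequently,

$$\big(e(p),\ x(\sigma)-\bar x(\sigma)\big)=\tau\mathcal B_\sigma h+\beta+O(\tau^2),$$

and the left-hand side is continuous in $\beta$. Brouwer's theorem yields $\beta=O(\tau^2)$ for which it equals $\tau\mathcal B_\sigma h+(0,\tau^2\eta)$.

For this $\beta$ we have $x(\sigma)=x_\tau(\sigma)$, hence $x=x_\tau$ on $T_\tau$. Using $u_\tau$ on $T_\tau$ and the feedback elsewhere gives a feasible process. It satisfies $\langle\lambda,e(p)\rangle=0$, and $w-\bar w=\tau\delta w+O(\tau^2)$ outside $T_\tau$.

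STAGE 3. Integration by parts and the transversality condition give

$$
\begin{aligned}
\Phi(x,u)-\Phi(\bar x,\bar u)={}&\mathcal L(p)-\mathcal L(\bar p)-\mathcal L'(\bar p)(p-\bar p)\\
&-\int_0^1\big[\mathcal H(x,u,\psi,t)-\mathcal H(t)+\langle\dot\psi,x-\bar x\rangle\big]dt .
\end{aligned}
$$

Outside $T_\tau$ we may replace $\mathcal H$ by $\bar{\mathcal H}$. By (2), the integrand there equals $\frac12\tau^2\bar{\mathcal H}''_{ww}(t)[\delta w]^2+o(\tau^2)$, uniformly in $t$. Since $\sigma$ is a Lebesgue point, the integral over $T_\tau$ equals $\theta\tau^2\mathcal E(v,\sigma)+o(\tau^2)$. Optimality now gives

$$0\le\tau^2\big(\tfrac12\Omega[h]^2-\theta\mathcal E(v,\sigma)\big)+o(\tau^2),$$

which proves (6). $\square$

**Example 1.** The constant in (6) cannot be reduced. Let $n=3$, $m=1$, and choose a smooth $r$ with

$$r_1=(x_3-u,\ u-x_2-x_3),\qquad r_2=x_1-u^2\qquad\text{for }|u|\le1,$$

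and $r_1=(-1,-1)$, $r_2=u-3$ for $|u-3|\le1$. Let $\chi\ge0$ be smooth, supported in $[-1,1]$, with $\chi(0)=1$. For $\kappa>0$, minimize

$$x_3(0)^2+(x_2(0)+x_3(0))^2-\kappa\int_0^1\chi(u)\,dt$$

subject to $\dot x=(\chi(u),0,0)$, with free endpoints.

The process $\bar x=0$, $\bar u=3$ is totally normal, with $\psi=0$ and $\nu=0$. For every $\kappa$, it satisfies $\Omega\ge0$ and the maximum condition over $\Theta$. For $v=0$ and $\delta x\equiv\xi=(0,1,0)$, one finds $\mathcal R(\xi)=(-1,0)$, $\theta_z(\xi)=1$, $\mathcal E=\kappa$ and $\Omega[h]^2=2$. Thus (6) requires $\kappa\le1$.

Conversely, $x_1$ can increase only while it lies between $0$ and $\max\{x_3^2,(x_2+x_3)^2\}$, so this maximum bounds $\int\chi(u)\,dt$. The process is therefore optimal exactly when $\kappa\le1$.

## 5. Main Result

For a feasible point $z$ and $\zeta\in\mathbb R^{n+m}$, define the linear map $A_\zeta:Z\to Y$ by $A_\zeta\omega=Pg''_{ww}[\zeta,(0,\omega)]$.

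**Definition 4.** *The point $z$ is nondegenerate if the following linear map is onto:*

$$\zeta\mapsto\Big(\big((r^j)'_w\zeta\big)_{j\in I},\ g'_w\zeta,\ A_\zeta\Big)\in\mathbb R^I\times\mathbb R^{q_2}\times\operatorname{Hom}(Z,Y).\tag{8}$$

When $c=0$, this is linear independence of the active gradients in $(x,u)$ jointly. Below, $\dim W$ is the dimension of the span of $W$.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $z$ is nondegenerate. If $\dim W\ge c$, or if $\Omega$ vanishes on $\mathcal N$, then $\mathcal E(v,\sigma)\le0$.*

The proof rests on a property of quadratic mappings.

**Lemma 2.** *Let $L$ and $Y$ be Euclidean spaces with $\dim L\ge\dim Y$. Let $W\subseteq L$ be a convex cone with nonempty interior, and let $S:L\times L\to Y$ be symmetric and bilinear. There is a linear map $A:L\to Y$ such that, for $\Gamma(\omega)=A\omega+S(\omega,\omega)$, the set*

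$$\{\Gamma(\omega):\ \omega\in W,\ \Gamma'(\omega)L=Y\}$$

*contains balls of $Y$ of arbitrarily large radius.*

**Proof.** The rank of $S(\omega,\cdot)$ is maximal on an open dense set. Choose $\omega_0\in\operatorname{int}W$ in this set, and let $K$ and $R$ be the kernel and the image of $S(\omega_0,\cdot)$.

We claim that $S(L,K)\subseteq R$; this is the argument of [16]. Suppose that $S(\omega,b)\notin R$ for some $b\in K$. Apply $S(\omega_0+s\omega,\cdot)$ to a basis of $K^\perp$ and to $b/s$. As $s\to0$, the images tend to a basis of $R$ together with $S(\omega,b)$. This contradicts the maximality of the rank.

Since $\dim K\ge\dim R^\perp$, we can choose a subspace $K_0\subseteq K$ and a map $A$ that is an isomorphism of $K_0$ onto $R^\perp$ and vanishes on $K_0^\perp$. For $a\in K^\perp$, $b\in K_0$ and $T>0$, put

$$
\begin{aligned}
\Psi_T(a,b)&=\Gamma(T\omega_0+b+a/T)-\Gamma(T\omega_0)\\
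&=Ab+2S(\omega_0,a)+S(b+a/T,\ b+a/T).
\end{aligned}
$$

As $T\to\infty$, these mappings converge in $C^1$ on compact sets to

$$\Psi(a,b)=Ab+2S(\omega_0,a)+S(b,b).$$

This is a diffeomorphism onto $Y$: its $R^\perp$-component determines $b$, and its $R$-component then determines $a$.

Let $B_\varrho$ be the closed ball of radius $\varrho$ about $0$ in $Y$. For large $T$, on the compact set $\Psi^{-1}(B_{\varrho+1})$ we have $|\Psi_T-\Psi|\le1$, the derivative $\Psi_T'$ is invertible, and $T\omega_0+b+a/T\in W$. By Brouwer's theorem, the image of this set under $\Psi_T$ contains $B_\varrho$. Hence the set in the statement contains $\Gamma(T\omega_0)+B_\varrho$. $\square$

**Proof of Theorem 2.** Given a linear map $A:Z\to Y$, nondegeneracy provides $\zeta=(\xi,\omega_*)$ such that

$$(r^j)'_w\zeta=-1\ \ (j\in I),\qquad g'_w\zeta=0,\qquad A_\zeta=A.$$

Then $\omega_*+W\subseteq\Pi(\xi)$ and, for $\omega\in Z$,

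$$\Gamma_\xi(\omega_*+\omega)=\Gamma_\xi(\omega_*)+A\omega+\tfrac12Pg''_{uu}[\omega]^2.$$

Since $g'_w$ is onto and $Pg'_u=0$, the map $Pg'_x$ is onto $Y$. So the initial point of the segment in (5) can be chosen freely. By normality at $\sigma$, there is $h\in\mathcal N$ with $\delta x(\sigma)=\xi$.

If $\dim W\ge c$, take $A$ from Lemma 2 with $L=\operatorname{span}W$ and $S=\frac12Pg''_{uu}$, and extend it to $Z$. Then $\mathcal R(\xi)$ contains arbitrarily large balls. Thus $\theta_z(\xi)=\infty$, and (6) gives the claim.

In general, $\dim Z\ge c$, so $A$ can be taken onto. Then $\mathcal R(\xi)$ is open and nonempty, and $\theta_z(\xi)>0$. If $\Omega[h]^2=0$, (6) again gives the claim. $\square$

**Example 2.** Let $n=4$, $m=q_2=2$, $q_1=0$ and, near $u=0$,

$$r_2=(x_1-|u|^2,\ x_2-x_3u_1-x_4u_2).$$

The point $(0,0,\sigma)$ is nondegenerate with $\dim W=c=2$, so it is covered by Theorem 2. Yet controls near $0$ are feasible only if $x_2^2\le x_1(x_3^2+x_4^2)$. This set of states has Lebesgue density zero at the origin.

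**Example 3.** Normality at $\sigma$ cannot be replaced by the normality of [1]. With $\chi$ as in Example 1, minimize $-\int_0^1\chi(u)\,dt$ subject to

$$\dot x=\chi(u),\qquad x(0)=0,\qquad x+u^2(2-u)\le0.$$

The state can increase only while $x\le0$, so every feasible trajectory is zero. The process $\bar x=0$, $\bar u=3$ is optimal, regular and normal. The value $v=0$ is nondegenerate with $c=0$, but $\mathcal E(0,t)=1$.

We now turn to generic constraints. Say that $r$ has the *full maximum property* if, for all $C^2$ data $\varphi,e,f_0,f$, every totally normal optimal process of (1) satisfies (3). Equip $C^\infty=C^\infty(\mathbb R^{n+m+1};\mathbb R^q)$ with the topology of uniform convergence of all derivatives on compact sets.

**Theorem 3.** *Let $q_2\le m$.*

*(a) If*

$$q_2=0\qquad\text{or}\qquad\min\{q_1,\ n-1\}\le m-q_2+1,\tag{9}$$

*then the mappings with the full maximum property form a residual subset of $C^\infty$.*

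*(b) If (9) fails, there is a nonempty open subset of $C^\infty$ in which no mapping has this property. The counterexamples can be chosen with smooth data and free endpoints. If $m>q_2$, they can also be chosen with fixed endpoints and a linearization controllable on every subinterval.*

Two auxiliary statements are needed.

**Lemma 3.** *Let $\mathcal G$ be the set of $r\in C^\infty$ such that, for a.a. $t\in[0,1]$, all feasible points $(x,v,t)$ are nondegenerate. Then $\mathcal G$ is residual.*

**Proof.** Fix $I\subseteq\{1,\dots,q_1\}$ and $c$. Let $\Sigma_c$ be the manifold of $q_2\times m$ matrices of rank $q_2-c$. Its tangent space at $g'_u$ is $\{M:PM|_Z=0\}$. Hence a feasible point with active set $I$ and corank $c$ is nondegenerate exactly when

$$j_tr:\ w\mapsto\big((r^j)_{j\in I},\ g,\ g'_u\big)(w,t)$$

is transversal there to $\Sigma=\{0\}\times\{0\}\times\Sigma_c$.

Fix compact sets $D_1\subset\mathbb R^{n+m}$ and $D_2\subset\Sigma$. Let $T(r)$ be the set of $t\in[0,1]$ for which transversality fails at some $w\in D_1$ with $j_tr(w)\in D_2$. The set $\{(r,t):t\in T(r)\}$ is closed. Therefore the measure of $T(r)$ is upper semicontinuous in $r$, and it vanishes on a $G_\delta$ set.

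This set is dense. Indeed, perturb $r$ to $r+\alpha+(0,Mu)$, where $\alpha\in\mathbb R^q$ and $M$ is a $q_2\times m$ matrix. The perturbed map $j_tr$ is a submersion in $(\alpha,M)$. By the parametric transversality theorem [17], for each $t$ it is transversal to $\Sigma$ for almost all $(\alpha,M)$. By Fubini's theorem, the set of exceptional times is null for almost all $(\alpha,M)$.

Intersecting over all $I$ and $c$, and over countable exhaustions by sets $D_1$ and $D_2$, completes the proof. $\square$

**Lemma 4.** *If $z$ is nondegenerate and $\dim W<c$, then $q_2\ge1$ and*

$$m-q_2+2\le|I|\le n-1 .$$

**Proof.** Clearly $q_2\ge c\ge1$. Since $\dim W<\dim Z$, the cone $W$ has empty interior in $Z$. Hence the functionals $(r^j)'_u|_Z$, $j\in I$, are linearly dependent. Their common kernel lies in $W$, so

$$c-1\ge\dim W\ge(c+m-q_2)-(|I|-1).$$

This is the lower bound. The upper bound follows from the surjectivity of (8):

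$$n+m\ge|I|+q_2+c(c+m-q_2)\ge|I|+m+1.\qquad\square$$

**Proof of Theorem 3.** Let (9) hold and $r\in\mathcal G$. By Lemma 4, for a.a. $t$ every feasible point is nondegenerate and satisfies $\dim W\ge c$. Theorem 2 then yields (3), and Lemma 3 gives (a).

For (b), put $l=m-q_2+1$. Then $1\le l\le m$, $q_1\ge l+1$ and $n\ge l+2$.

STAGE 1. We construct the open set. Write $x=(x_1,x_2,a,x')$ with $a\in\mathbb R^l$. Choose a smooth model mapping that, for $|u|\le1$, is given by

$$r^i=a_i-u_i\ \ (i\le l),\qquad r^{l+1}=\sum_{i\le l}(u_i-a_i)-x_2,\qquad r^i=-1\ \ (l+1<i\le q_1),$$

$$g=\Big(x_1-\sum_{i\le l}u_i^2,\ u_{l+1},\dots,u_m\Big).$$

Fix $u^\circ$ with $|u^\circ|=3$. For $|u-u^\circ|\le1$, let all components of $r_1$ equal $-1$, and let $g$ consist of the last $q_2$ coordinates of $u-u^\circ$.

From now on, $r$ is any smooth mapping sufficiently $C^2$-close to the model on a fixed large ball. For $|x|,|s|\le1/4$, the $m$ equations

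$$r^i=-s_i\ \ (i\le l),\qquad g^i=0\ \ (2\le i\le q_2)$$

have a unique solution $u=u(x,s,t)$ in the unit ball. Let $\gamma(x,s,t)$ and $\beta(x,s,t)$ be the values of $g^1$ and $-r^{l+1}$ at this solution. These functions are smooth and $C^2$-close to $x_1-|a+s|^2$ and $x_2-\sum s_i$, respectively. Denote their restrictions to $s=0$ by $\gamma_0$ and $\beta_0$.

By the implicit function theorem, the system

$$\gamma_0(x,t)=0,\qquad\beta_0(x,t)=0,\qquad\gamma'_s(x,0,t)=0,\qquad x'=0$$

has a smooth solution $\bar x(t)$ near $0$. The value $v(t)=u(\bar x(t),0,t)$ belongs to $U(\bar x(t),t)$. With $\delta=1/20$, we may assume $|\bar x|,|v|<\delta/2$. There is also a smooth $\bar u(t)\in U(\bar x(t),t)$ near $u^\circ$, at which only the equalities are active and $g'_u$ is onto.

We claim that, if $|x-\bar x(t)|\le\delta$ and $U(x,t)$ contains a point $u$ with $|u|\le\delta$, then

$$\beta_0(x,t)\ge0,\qquad|\gamma_0(x,t)|\le C\,|x-\bar x(t)|\,\beta_0(x,t).\tag{10}$$

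Indeed, put $s_i=-r^i(x,u,t)\ge0$. Then $|s|\le1/4$ and $u=u(x,s,t)$. Feasibility gives $0\le\beta\le\beta_0-\frac12\sum s_i$, so $|s|\le2\beta_0\le C|x-\bar x(t)|$. Since $\gamma(x,s,t)=0$ and $\gamma'_s(\bar x(t),0,t)=0$, we also have $|\gamma_0|\le C(|x-\bar x(t)|+|s|)|s|$. This proves (10).

STAGE 2. We choose the remaining data. Let $M(t)$ be the identity matrix with its first two rows replaced by the $x$-gradients of $\gamma_0$ and $\beta_0$ at $\bar x(t)$. It is close to the identity, so $y=M(t)(x-\bar x(t))$ is a change of coordinates.

Take a smooth $\chi:\mathbb R^m\to[0,1]$ equal to $1$ for $|u|\le\delta/2$ and to $0$ for $|u|\ge\delta$. Put $\alpha(u,t)=(1-\chi(u))(u_1-\bar u_1(t))$. Define the dynamics by

$$\dot y_1=y_2+\chi(u),\qquad\dot y_i=y_{i+1}\ \ (2\le i<n),\qquad\dot y_n=\alpha(u,t).\tag{11}$$

Leave the endpoints free and take the cost

$$\Phi=\kappa N^2-\int_0^1\chi(u)\,dt,\qquad N^2=|y(0)|^2+|y(1)|^2+\int_0^1\alpha^2dt .$$

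The process $(\bar x,\bar u)$ is regular, totally normal and has zero cost. Its multipliers are $\psi=0$, $\nu=0$. Hence $\mathcal E(v(t),t)=1$ for all $t$, and (3) fails.

STAGE 3. It remains to show that this process is optimal for large $\kappa$. Take any feasible process. The constants below depend neither on it nor on $\kappa$.

By (11), $|y_i|\le CN$ for $i\ge2$. Then $\int\chi\,dt=y_1(1)-y_1(0)-\int y_2\,dt\le CN$, and so

$$\max|y|+\int_0^1|\dot y|\,dt\le CN .$$

Fix $N_0>0$ such that $N\le N_0$ implies $\max|x-\bar x|\le\delta$. If $N\ge N_0$, then $\Phi\ge0$ whenever $\kappa\ge N_0^{-2}$.

Let $N\le N_0$. The smooth functions $\gamma_0-y_1$ and $\beta_0-y_2$ vanish, together with their $y$-gradients, at $y=0$ for all $t$. Along the trajectory, therefore,

$$\dot\gamma_0=\chi+\beta_0+O(N|\dot y|+N^2),\qquad\max|\beta_0|+\int_0^1|\dot\beta_0|\,dt\le CN.\tag{12}$$

Set $b(t)=C_1N\max\{\beta_0,0\}$ and $E=\{t:\beta_0\ge0,\ |\gamma_0|\le b\}$. By (10), for a suitable $C_1$ we have $\chi(u(t))=0$ a.e. outside $E$. Consider the absolutely continuous function

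$$V=\max\{-b,\ \min\{\gamma_0,b\}\}.$$

On $E$ it equals $\gamma_0$, so $\dot V=\dot\gamma_0$ a.e. there. Outside $E$ it equals $\pm b$, so $|\dot V|=|\dot b|$ a.e. there. In both cases, using (12),

$$\chi\le\dot V+|\dot b|+C(N|\dot y|+N^2)\quad\text{a.e.}$$

Since $|V|\le b\le CN^2$, integration gives $\int\chi\,dt\le C_2N^2$. Thus $(\bar x,\bar u)$ is optimal for $\kappa\ge\max\{C_2,N_0^{-2}\}$.

The process remains optimal if both endpoints are fixed. When $m>q_2$, the linearized equalities can be solved for the last $q_2$ coordinates of $\delta u$, leaving $\delta u_1$ free. The linearization of (11) is then a chain of integrators, which is controllable on every subinterval. So the process is again totally normal, with $\psi=0$ and $\nu=0$. $\square$

## 6. Conclusions

For totally normal minimizers, the excess of the Hamiltonian at an irregular control value, weighted by its dwell time, is bounded by one half of the second variation. For generic mixed constraints, this restores the full maximum condition exactly in the dimensions (9). In the other dimensions, for generic constraints and almost all times, a violation requires a loss of rank in the equalities and at least $m-q_2+2$ active inequalities. Such violations persist under small perturbations of the constraints. Abnormal minimizers are not treated here.
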